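# One-pass Re-identification by a Sketched Online Gallery: Nearly Tight Worst-Case Trade-offs between Memory per Identity and Matching Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-pass re-identification system learns its metric from a stream and discards the images. It must still keep a template for every person, and each template is written before the metric that will search it is known. We determine what short templates cost. In our model the stream is arbitrary but fixed in advance, and a randomized learner names each image before it is told the label.

Consider streams in $\mathbb R^d$ with $C\ge d^2$ identities, polynomially bounded length and data, and a linear projection that separates the identities with a constant gap. With $s$ bits of memory per identity, the optimal worst-case expected number of errors is $Cd/s$ up to logarithmic factors, for $s$ from order $\log^2C$ up to $(d-1)/4$. It falls to $O(d\log C)$ once $s$ is of order $d\log C$. In the upper bounds, the dimension can be replaced by a known bound on the LogDet divergence of the offline metric, and non-separable streams add a constant multiple of that metric's hinge loss. For streams separated by one of $2^P$ arbitrary embeddings, the worst-case answer is instead $\Theta(CP/\log s)$, under similar size conditions and for $\log^3C\le s\le 2^P/4$.

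## I. Introduction

Person re-identification (re-id) asks which previously observed person, if any, appears in a new image. A system has two parts: a learned metric, and a gallery holding one template per identity. In a camera network both parts must be built from a stream that is too large to store.

Li, Zhong and Zheng [1] proposed to do the learning in one pass. Their method, SoDA, replaces the scatter matrices of Fisher discriminant analysis (FDA) by a small sketch. However, it still keeps a $d$-dimensional mean for each of the $C$ identities, and this term dominates its memory when the population is large. Its analysis also concerns the Fisher score, which does not count wrong matches.

The obvious economy is to store only the projection of each person under the current model. But the model keeps changing, and a discarded image cannot be projected again. This leaves a basic question about one-pass re-id: *how many matching errors are unavoidable when only $s$ bits are kept per identity?*

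In this paper we answer the question for worst-case, fully labelled streams that are fixed in advance. We develop a Sketched Online Gallery (SOG) and prove three results.

1. **Linear metrics.** Let an offline metric have hinge loss $H$ on the stream and LogDet divergence at most $L$ from the Euclidean metric, where $L$ is known. For any $1\le B\le L$, SOG stores $O(B\log N)$ words per identity on streams of length $N$ and makes $O(H+L+CL/B)$ expected errors. With $O(L\log N)$ words per identity, the last term disappears (Theorem 3).
2. **Arbitrary embeddings.** For a family of $2^P$ bounded embeddings, such as all networks described by $P$ bits, templates of the same length give $O(H+P+CP/\log B)$ errors for $2\le B\le2^P$. Here $H$ counts the pairs that the best embedding fails to separate (Theorem 4).
3. **Optimality.** When $C$ is large, no learner can improve the first trade-off by more than logarithmic factors. For templates of at least polylogarithmic length, none can improve the second by more than a constant factor. This holds even when a single discriminant direction separates all identities perfectly (Theorems 5–7).

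In the first two results, the remaining memory does not grow with the population beyond logarithmic factors.

The main observation is that about $B$ random measurements of an image, taken under the present metric, can be decoded under any future metric within LogDet divergence $B$. On a separable stream, the learner can be arranged so that its successive moves have total divergence at most $L$. The gallery then becomes obsolete only $L/B$ times.

Sec. II reviews earlier work, Sec. III describes SOG, Sec. IV gives the analysis, and Sec. V concludes. The paper is theoretical and reports no experiments.

## II. Related Work

**Online Person Re-identification.** SoDA [1] combines Frequent Directions [2] with incremental FDA [3], [4]. Later work proved sketching guarantees for regularized FDA [5] and for streaming ridge regression [6]. These results compress the statistics from which a model is computed. They do not address the gallery on which it is used.

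**SOG vs. Compatible Representation Learning.** Obsolete galleries are a recognized problem in retrieval. Backward-compatible training constrains the new model to work with old templates [7], [8]. Forward-compatible training stores side information with each template for the use of future models [9]. The same problem is studied as re-indexing-free lifelong re-id [10]. The idea of storing side information is taken from [9], which leaves open how to choose it well. To our knowledge, no earlier work gives matching bounds relating its length to the number of matching errors.

**Online Learning.** Online metric learners [11]–[13] receive both images of each training pair in full. We use the LogDet regularizer of [12], [13], a standard potential argument in the style of [14], and weighted majority [15]. Learning from a random fraction of one's errors follows label-efficient prediction [16]. Our two decoders use sketched least squares [17] and importance sampling [18]. The contribution is the trade-off that these tools give together, and its optimality.

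**Memory Lower Bounds.** Our lower bound applies the entropy argument for the index problem [19] once per stage of the stream. Memorization and continual learning are treated in [20], [21]. Closest in form is the result of Brown, Bun and Smith [22], who require about $d/T$ bits per subpopulation when each has $T$ examples. There, every subpopulation has its own hidden parameters. Here, one small model is shared by all identities, and the cost comes from the ageing of templates.

## III. Sketched Online Gallery (SOG)

A stream $(x_t,y_t)$ has length at most $N$, where $N\ge2$, and labels in $\{1,\dots,C\}$. It is fixed before the learner's random choices. In round $t$ the learner sees $x_t$, outputs a label or "new", and then receives $y_t$. The correct output is $y_t$ if that label has occurred before, and "new" otherwise.

The *memory* of a learner is the number of bits it carries between rounds. The round number, a read-only source of randomness, and computation within a round are free. The lower bounds hold under the same conventions.

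Let $\mathcal G_t$ contain, for each identity seen before round $t$, the index of its latest image. We call $\pi=(i,t)$ with $i\in\mathcal G_t$ a *gallery pair*. Fix a gap $\gamma\in(0,1]$. The loss of assigning squared distance $q$ to $\pi$ is
$$
h_\pi(q)=\begin{cases}(q-1)_+,&y_i=y_t,\\ (1+\gamma-q)_+,&y_i\ne y_t.\end{cases}
$$
Constants in $O(\cdot)$ may depend on $\gamma$.

SOG keeps a list $Z$ of training pairs, which determines the current model and a potential $\Phi(Z)$. It also keeps a prefix $Z_0$ of $Z$, a small cache of images, and at most one short code per identity. Codes are written under the model of $Z_0$ and tested under the model of $Z$. Algorithm 1 gives the procedure. The potential, the codes and the meaning of "violated" are defined in the subsections below.

> **Algorithm 1: Sketched Online Gallery**
>
> *Input:* $N$, $C$, and budgets $1\le\Delta\le L$. Set $p=\min(1,\Delta/C)$. All lists start empty. In round $t$:
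>
> 1. Test $x_t$ against every code. Output the label of the first accepted code, or "new" if there is none.
> 2. Receive $y_t$. If a wrong label was output, erase the code of that label.
> 3. If $Z$ violates $(i,t)$ for some cached $x_i$, take the smallest such $i$, append $(i,t)$ to $Z$, and remove $x_i$ from the cache.
> 4. If $\Phi(Z)>2L$, *restart*: empty $Z$ and $Z_0$, and erase all codes. Otherwise, if $\Phi(Z)>\Phi(Z_0)+\Delta$, set $Z_0=Z$ and erase all codes.
> 5. Discard the code and cached image of $y_t$, if present. Store the code of $x_t$ under $Z_0$. Toss a fresh coin, and cache $x_t$ with probability $p$.

The coins are independent of the randomness used in the codes. If the cache ever exceeds $6\Delta+2\log_2N$ images, the learner gives up and outputs "new" from then on.

### A. Updating the Metric

Let $x_t\in\mathbb R^d$ and $\|x_t\|\le R$, with $R\ge1$. Write $z_\pi=x_t-x_i$ and $\|z\|_M^2=z^TMz$. For positive definite $M$ and $A$, the LogDet divergence is
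$$
D(M\|A)=\sum_j\phi(\lambda_j),\qquad \phi(\lambda)=\lambda-1-\ln\lambda,
$$
where the $\lambda_j$ are the eigenvalues of $A^{-1/2}MA^{-1/2}$. Define
$$
F_Z(M)=D(M\|I)+\sum_{\pi\in Z}h_\pi(\|z_\pi\|_M^2).
$$
This function is strictly convex and has compact sublevel sets in the positive definite cone. Let $M_Z$ be its minimizer and $\Phi(Z)$ its minimum. We say that $Z$ *violates* $\pi$ if $h_\pi(\|z_\pi\|_{M_Z}^2)>\gamma/4$.

### B. Encoding and Decoding the Gallery

Set $\Delta=B$ and $\varepsilon=\gamma/200$. Let $\Pi\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, where $m=O(B\log N)$ is given by Theorem 2 with $\delta=1/(3N^3)$.

For a positive definite $M$, let the diagonal matrix $\Lambda$ hold its eigenvalues outside $[1-\varepsilon,1+\varepsilon]$, and let $U$ hold corresponding orthonormal eigenvectors. With $T=\Pi U$ and pseudoinverse $T^+$, put
$$
G(\Pi,M)=(T^+)^T\Lambda T^++(I-TT^+). \tag{1}
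$$
The first term fits the exceptional directions by least squares. The second measures the residual.

Write $A=M_{Z_0}$. The code of $x$ is $\Pi A^{1/2}x$, rounded to finite precision. It is accepted for a probe $x'$ if
$$
\|\mathrm{code}-\Pi A^{1/2}x'\|_G^2\le1+\gamma/2,\qquad G=G(\Pi,A^{-1/2}M_ZA^{-1/2}). \tag{2}
$$

We also use an *exact variant*. Its codes are the vectors themselves, and its test is $\|z_\pi\|_{M_Z}^2\le1+\gamma/2$. It takes $p=1$, does not cap the cache, and erases no codes in Step 4.

### C. Extension to Arbitrary Embeddings

Let $\mathcal F$ be a family of at most $2^P$ maps from images into a Euclidean ball of radius $R$ about the origin. A map $f$ *fails* on $\pi=(i,t)$ if $h_\pi(\|f(x_t)-f(x_i)\|^2)>0$. Let $n_Z(f)$ count its failures on $Z$, and define a distribution and a potential by
$$
\rho_Z(f)\propto2^{-n_Z(f)},\qquad \Phi(Z)=-\log_2\Big(|\mathcal F|^{-1}\sum_f2^{-n_Z(f)}\Big).
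$$
Now $Z$ *violates* $\pi$ if the maps failing on $\pi$ have $\rho_Z$-mass above $1/4$. Set $L=P$ and $\Delta=\log_2B$.

From the read-only randomness, draw $m=O(B\log N)$ independent maps $f_j\sim\rho_{Z_0}$. Also draw independent matrices $\Gamma_j$ with $k=O(\gamma^{-2})$ rows and $\mathcal N(0,1/k)$ entries. The code of $x$ is the rounded list $(\Gamma_jf_j(x))_{j\le m}$.

For a probe $x'$, let $v_j=1$ if the $j$-th entry is within squared distance $1+\gamma/2$ of $\Gamma_jf_j(x')$, and let $v_j=-1$ otherwise. The code is accepted if
$$
\sum_{j=1}^m\frac{\rho_Z(f_j)}{\rho_{Z_0}(f_j)}\,v_j>0. \tag{3}
$$

### D. Space Complexity

A *word* is $O(\log(NRL))$ bits. In both constructions a code occupies $O(B\log N)$ words. We show below that $|Z|=O(L)$, so $Z$ and the cache together hold $O(L+\log N)$ labelled images. The models are functions of $Z$ and $Z_0$ and need no further storage.

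We do not analyze running time. The linear version solves a convex program at each update. The version for arbitrary embeddings enumerates $\mathcal F$.

## IV. Theoretical Analysis

### A. The Offline Benchmark

An offline model is chosen with knowledge of the whole stream and is evaluated on the uncompressed gallery. For a metric $M$ and an embedding $f$, define
$$
H(M)=\sum_\pi h_\pi(\|z_\pi\|_M^2),\qquad H_0(f)=\#\{\pi:f\text{ fails on }\pi\},
$$
where $\pi$ ranges over all gallery pairs. A model *separates* the stream if its loss is zero. A linear projection $W$, such as the offline FDA solution, corresponds to $M=WW^T$.

### B. Relation between Matching Errors and the Potential

**Theorem 1.** *Fix losses $\ell(\pi)\ge0$ on the gallery pairs, with sum $H$. Suppose that $\Phi(\emptyset)=0$ and that, for a constant $\kappa>0$:*

- *(P1) Appending a violated pair raises $\Phi$ by at least $\kappa$.*
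- *(P2) $\Phi(Z)\le L+\sum_{\pi\in Z}\ell(\pi)$.*
- *(P3) For every fixed $Z$ and prefix $Z_0$ with $\Phi(Z)\le\min(2L,\Phi(Z_0)+\Delta)$, the test decides any fixed unviolated pair correctly with probability at least $1-N^{-3}$.*

*Then Algorithm 1 makes $O(H+L+CL/\Delta)$ expected errors. The exact variant makes $O(H+L)$ errors.*

*Proof.* The cache is contained in the set of $i\in\mathcal G_t$ whose coin is heads. By (F4) in the Appendix, it overflows with probability at most $1/N$. This costs at most one expected error, so we analyze the process without the cap.

The lists $Z$ and $Z_0$ depend on the stream and the coins, but not on the randomness of the codes. Condition on the coins and apply (P3) to the at most $N^2$ gallery pairs. Except with probability $1/N$, every test of an unviolated pair is correct. The exception again costs at most one expected error.

*Inspections.* Step 3 can be described as follows. Scan $i\in\mathcal G_t$ in increasing order. Skip $i$ if $(i,t)$ is unviolated or if $i$ was inspected earlier. Otherwise *inspect* $i$ by revealing its coin. At the first head, append $(i,t)$ and stop.

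The next inspection is determined by the coins already revealed, so each inspected coin is heads with conditional probability $p$. Let $X$ count the inspections, let $Y$ count the heads, and let $S$ be the total loss $\ell$ of all appended pairs. Then
$$
\mathbb EY=p\,\mathbb EX,\qquad \mathbb ES\le pH. \tag{4}
$$

*Restarts.* By (P2), a list that causes a restart has total loss above $L$. These lists are disjoint, so the number $J$ of restarts is at most $S/L$. Let $E$ be the number of times all codes are erased. Applying (P1) and Step 4 in each of the $J+1$ periods between restarts gives
$$
Y\le(J+1)(2L/\kappa+1),\qquad E\le(J+1)(2L/\Delta+1). \tag{5}
$$
The same argument shows $|Z|\le2L/\kappa+1$.

*Errors.* Call a round *faulty* if a wrong label is output, or if the code of $y_t$ is present and rejected. Let $F$ be the number of faulty rounds. In each, blame the image $x_i$ behind the wrongly selected code, or behind the rejected code if none was selected. The pair $(i,t)$ is violated. Its code is removed in that round, so no image is blamed twice.

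If no pair is appended in that round, the scan covers all of $\mathcal G_t$, so $i$ has been inspected by then. Hence $F\le X+Y\le2X$.

In every other erroneous round, $y_t$ has occurred before and its code was erased in Step 2 or Step 4. Each erased code causes at most one such error, since Step 5 replaces it. The number of errors is therefore at most $2F+CE$. By (4) and (5), the expected number is at most
$$
\Big(1+\frac{pH}{L}\Big)\left[\frac4p\Big(\frac{2L}\kappa+1\Big)+C\Big(\frac{2L}\Delta+1\Big)\right]+2 .
$$
Since $1/p\le1+C/\Delta$ and $pC\le\Delta\le L$, this is $O(H+L+CL/\Delta)$. In the exact variant $p=1$ and $E=0$. ∎

### C. Relation between Code Length and LogDet Divergence

We use two elementary bounds. For $\lambda>0$ and $0<\eta\le1/2$,
$$
\lambda\le2\phi(\lambda)+2,\qquad |\lambda-1|\ge\eta\ \Rightarrow\ \phi(\lambda)\ge\eta^2/3. \tag{6}
$$
The next theorem shows that a sketch made without knowledge of $M$ can be decoded under $M$. Its length does not depend on the dimension.

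**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon,\delta\le1/4$, $B\ge1$, and $m\ge c\,\varepsilon^{-4}B\ln(1/\delta)$. Fix $M$ with $D(M\|I)\le B$, and let $G=G(\Pi,M)$.*

*(a) For each fixed $z$, with probability at least $1-\delta$,*
$$
\big|\,\|\Pi z\|_G-\|z\|_M\big|\le4\varepsilon\|z\|_M .
$$

*(b) With probability at least $1-\delta$, $G$ is positive definite and $D(G\|I)\le30B/\varepsilon^2$.*

*Proof.* Let $r$ be the number of columns of $U$. By (6),
$$
r\le3B/\varepsilon^2,\qquad \operatorname{tr}\Lambda\le2B+2r\le8B/\varepsilon^2 .
$$
By (F1), all singular values of $T$ lie in $[1/2,2]$, except with probability $\delta/3$. Condition on such a $T$, and put $Q=I-TT^+$.

Write $z=Ua+v$ with $U^Tv=0$. Then $\Pi v\sim\mathcal N(0,\|v\|^2I/m)$ is independent of $T$, and
$$
\begin{aligned}
\|\Pi z\|_G^2&=\|\Lambda^{1/2}a+\Lambda^{1/2}T^+\Pi v\|^2+\|Q\Pi v\|^2,\\
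\|z\|_M^2&=\|\Lambda^{1/2}a\|^2+\|v\|_M^2 .
\end{aligned}
$$
We compare these expressions using three estimates.

- The vector $\Lambda^{1/2}T^+\Pi v$ is centred Gaussian with total variance at most $4\|v\|^2\operatorname{tr}\Lambda/m$. By (F2), its norm is at most $\varepsilon\|v\|$, except with probability $\delta/3$.
- The projector $Q$ has rank $m-r$. By (F1) for a single column, $\|Q\Pi v\|$ is within $\varepsilon\|v\|$ of $\|v\|$, except with probability $\delta/3$.
- By the choice of $U$, $\|v\|_M$ is within $\varepsilon\|v\|$ of $\|v\|$.

The triangle inequality now bounds the error in (a) by $3\varepsilon\|v\|\le3\varepsilon\|z\|_M/(1-\varepsilon)\le4\varepsilon\|z\|_M$.

For (b), $G$ is the identity on the range of $Q$. Its other eigenvalues are those of $\Lambda^{1/2}(T^TT)^{-1}\Lambda^{1/2}$, which lies between $\Lambda/4$ and $4\Lambda$. Hence
$$
D(G\|I)\le4\operatorname{tr}\Lambda-r-\ln\det\Lambda+r\ln4\le B+3\operatorname{tr}\Lambda+r\ln4\le30B/\varepsilon^2 .\qquad∎
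$$

*Finite precision.* On the event in (b), inequality (6) gives $\|G\|\le2+60B/\varepsilon^2$. For a fixed $u$ with $\|u\|\le R'$, where $R'\ge1$, we have $\|\Pi u\|\le2R'$ except with probability $\delta$. On these events, clipping and rounding $\Pi u$ to $O(\log(mR'B/\varepsilon))$ bits per coordinate changes it by at most $\varepsilon/2$ in $G$-norm. All linear codes are stored in this way.

**Theorem 3.** *Let $L\ge1$ be given, and let $\|x_t\|\le R$. The following bounds hold for every stream and every positive definite $M^*$ with $D(M^*\|I)\le L$.*

*(a) For $1\le B\le L$, SOG stores $O(B\log N)$ words per identity and $O(L+\log N)$ further images. Its expected number of errors is*
$$
O\big(H(M^*)+L+CL/B\big).
$$

*(b) A learner with $O((C+L)L\log N)$ words in total makes $O(H(M^*)+L)$ expected errors.*

*Proof.* (a) We verify the hypotheses of Theorem 1 with $\ell(\pi)=h_\pi(\|z_\pi\|_{M^*}^2)$. Property (P2) follows from $\Phi(Z)\le F_Z(M^*)$.

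Let $Z_0$ be any prefix of $Z$, and let $A=M_{Z_0}$. The function $D(\cdot\|I)-D(\cdot\|A)$ is affine, so $F_{Z_0}-D(\cdot\|A)$ is convex. Its directional derivatives at $A$ equal those of $F_{Z_0}$ and are nonnegative. It is therefore minimized at $A$. Evaluating it at $M_Z$ gives
$$
\Phi(Z)\ge\Phi(Z_0)+D(M_Z\|M_{Z_0})+\sum_{\pi\in Z\setminus Z_0}h_\pi(\|z_\pi\|_{M_Z}^2). \tag{7}
$$

For (P1), append a violated pair $\pi$. Let $M,M'$ be the old and new metrics, and let $q,q'$ be the old and new squared distances of $\pi$. If $h_\pi(q')\ge\gamma/8$, then (7) shows that $\Phi$ rises by at least $\gamma/8$. Otherwise there are two cases.

- If the labels agree, then $q>1+\gamma/4$ and $q'<1+\gamma/8$.
- If they differ, then $q<1+3\gamma/4$ and $q'>1+7\gamma/8$.

In both cases $z_\pi\ne0$ and $|q'/q-1|\ge\gamma/14$. The ratio $q'/q$ is a Rayleigh quotient of $M^{-1/2}M'M^{-1/2}$, so some eigenvalue of this matrix is at least $\gamma/14$ away from $1$. By (6) and (7), (P1) holds with $\kappa=\gamma^2/600$.

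For (P3), inequality (7) gives $D(A^{-1/2}M_ZA^{-1/2}\|I)=D(M_Z\|A)\le B$. Also $D(A\|I)\le2L$, so $\|A\|\le4L+2$ and each rounded coordinate fits in a word. Apply Theorem 2 to the vector $A^{1/2}z_\pi$, and put $q=\|z_\pi\|_{M_Z}^2$. With probability at least $1-N^{-3}$, the norm in (2) is within $4\varepsilon\sqrt q+\varepsilon$ of $\sqrt q$.

An unviolated pair has $q\le1+\gamma/4$ if its labels agree, and $q\ge1+3\gamma/4$ otherwise. The test is then correct, because
$$
(1+5\varepsilon)^2(1+\gamma/4)<1+\gamma/2<(1-5\varepsilon)^2(1+3\gamma/4).
$$

(b) Take $\Pi$ from Theorem 2 with $B=L$ and $\delta=1/(3N^3)$. Replace each $x_t$ by the rounded vector $\Pi x_t$, divided by $1+5\varepsilon$. Run the exact variant on these vectors, with gap $\gamma/2$ and budget $30L/\varepsilon^2$. It stores $O(C+L)$ vectors of $O(L\log N)$ words each.

Let $G^*=G(\Pi,M^*)$, which the learner need not know. Except with probability $1/N$, it meets the budget, and Theorem 2(a) and the rounding bound hold for all gallery pairs. Condition on such a $\Pi$. For a gallery pair, let $q$ be its original squared distance under $M^*$ and $\hat q$ its new squared distance under $G^*$.

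We have $\hat q\le\max(q,1)$, so pairs with equal labels gain no loss. Suppose the labels differ. If $q\ge1+3\gamma/4$, then $\hat q\ge(1-20\varepsilon)(1+3\gamma/4)\ge1+\gamma/2$, and the new loss is zero. Otherwise the old loss exceeds $\gamma/4$ and the new loss is at most $3/2$.

Thus $G^*$ has total loss at most $6H(M^*)/\gamma$ on the new stream. Properties (P1) and (P2) hold as in (a), and the exact test satisfies (P3). Theorem 1 completes the proof. ∎

The budget $L$ can be far smaller than $d$. For example, the whitening metric of regularized FDA is $M^*=(I+S_w/\lambda)^{-1}$, where $S_w$ is the within-class covariance. It satisfies
$$
D(M^*\|I)\le\ln\det(I+S_w/\lambda)\le\operatorname{tr}(S_w)/\lambda .
$$

### D. Relation between Code Length and the Size of an Embedding Family

**Theorem 4.** *Let $\mathcal F$ be as in Sec. III-C, and let $2\le B\le2^P$. SOG stores $O(B\log N)$ words per identity and $O(P+\log N)$ further images. For every stream and every $f^*\in\mathcal F$, its expected number of errors is*
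$$
O\big(H_0(f^*)+P+CP/\log B\big).
$$

*Proof.* Let $\ell(\pi)$ indicate that $f^*$ fails on $\pi$. Appending a violated pair halves more than a quarter of the weight, so (P1) holds with $\kappa=\log_2(8/7)$. Keeping only the term of $f^*$ in the sum defining $\Phi$ gives (P2).

For (P3), put $\omega(f)=\rho_Z(f)/\rho_{Z_0}(f)$. Since $n_Z\ge n_{Z_0}$,
$$
\omega(f)\le2^{\Phi(Z)-\Phi(Z_0)}\le B,\qquad \mathbb E_{\rho_{Z_0}}\omega=1 .
$$
If $f_j$ does not fail on the pair, then by (F1) its vote is correct with probability at least $9/10$. This remains true after clipping and rounding to $O(\log(2R/\gamma))$ bits per coordinate, with suitable constants.

Let $\xi_j=\omega(f_j)$ for a correct vote and $\xi_j=-\omega(f_j)$ for an incorrect one. For an unviolated pair, changing measure to $\rho_Z$ gives
$$
\mathbb E\xi_j\ge2\cdot\tfrac34\cdot\tfrac9{10}-1>\tfrac13,\qquad|\xi_j|\le B,\qquad\mathbb E\xi_j^2\le B .
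$$
By (F3), test (3) errs with probability at most $e^{-m/(36B)}$. This is at most $N^{-3}$ for $m=\lceil108B\ln N\rceil$. Apply Theorem 1. ∎

### E. Can Any One-pass Method Make Fewer Errors?

We now allow an arbitrary learner. It need not maintain a metric, and it may divide its memory among the identities in any way.

**Theorem 5.** *Let $C$ be even, let $K,b\ge1$ be integers, and let $d\ge Kb+1$. There are a family of $b^K$ linear functionals on $\mathbb R^d$ and a distribution over streams with $C$ identities and length $C(1+K/2)$ such that:*

*(a) On each stream, some functional of the family is constant on each identity, and its values on different identities differ by at least $2$.*

*(b) Every randomized learner with at most $Cb/4$ bits of memory makes at least $CK/40$ expected errors.*

*Proof.* Put $n=C/2$. The identities are twins $(c,\sigma)$ with $c\in\{1,\dots,n\}$ and $\sigma\in\{0,1\}$. Draw independent uniform keys $k_{c,j}\in\{0,1\}^b$ and indices $a_j\in\{1,\dots,b\}$, for $1\le j\le K$.

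An image consists of one leading coordinate, $K$ blocks of $b$ coordinates, and zero padding. In stage $j\in\{0,\dots,K\}$, the image of $(c,\sigma)$ is
$$
\Big((K+2)c+\sigma+\sum_{l\le j}k_{c,l}[a_l];\ \underbrace{0,\dots,0}_{j\text{ blocks}},\ k_{c,j+1},\dots,k_{c,K}\Big). \tag{8}
$$
Stage $0$ presents every identity. Stage $j\ge1$ presents $(c,\sigma_{c,j})$ for $c=1,\dots,n$, where the $\sigma_{c,j}$ are independent fair bits. Each stage thus removes one block and adds one of its bits to the leading coordinate.

Let $w$ have a $1$ in the leading coordinate and in position $a_j$ of each block $j$, and zeros elsewhere. There are $b^K$ possible vectors $w$. In every stage, image (8) satisfies
$$
w^Tx=(K+2)c+\sigma+\sum_{l=1}^Kk_{c,l}[a_l].
$$
These integers are distinct for distinct identities, so the functional $2w^Tx$ proves (a).

For (b), fix a stage $j\ge1$, and let $\Sigma$ be the memory at its start. Let $\mathcal R$ consist of the learner's randomness, all keys outside block $j$, and all indices and twin choices of earlier stages. Let $\mathbf K$ be the $n\times b$ matrix of keys in block $j$.

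Then $\Sigma$ is a function of $(\mathcal R,\mathbf K)$, and $a_j$ is independent of these variables. The columns $\mathbf K_a$ are independent given $\mathcal R$, so their mutual informations with $\Sigma$, in bits, satisfy
$$
\sum_{a=1}^b\mathsf I(\mathbf K_a;\Sigma\mid\mathcal R)\le\mathsf I(\mathbf K;\Sigma\mid\mathcal R)\le nb/2 .
$$
Put $u_c=k_{c,j}[a_j]$. Averaging over $a_j$ gives the entropy bound
$$
\mathsf H(u_1,\dots,u_n\mid\Sigma,\mathcal R,a_j)\ge n/2 .
$$
Let $V_c$ consist of $\Sigma$, $\mathcal R$, $a_j$, and the pairs $(u_{c'},\sigma_{c',j})$ with $c'<c$. The twin choices of stage $j$ are independent of the other variables here. The chain rule therefore gives $\sum_c\mathsf H(u_c\mid V_c)\ge n/2$.

Let $\theta_c=\Pr(u_c=1\mid V_c)$, and let $\bar e$ be the average over $c$ of $\mathbb E\min(\theta_c,1-\theta_c)$. By concavity, the binary entropy of $\bar e$ is at least $1/2$. Hence $\bar e\ge1/10$.

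By (8), the learner's output in round $c$ of the stage is a function of $V_c$ and $u_c+\sigma_{c,j}$. Given $V_c$, the outcomes $(u_c,\sigma_{c,j})=(1,0)$ and $(0,1)$ have probabilities $\theta_c/2$ and $(1-\theta_c)/2$. They produce the same output but have different correct answers. The conditional error probability is thus at least $\min(\theta_c,1-\theta_c)/2$.

Each of the $K$ stages therefore contributes at least $n\bar e/2\ge C/40$ expected errors. ∎

When $d=Kb+1$, these streams are separated by $M^*=4ww^T+I/(2d^2)$, since images of one identity are within squared distance $2d^2$. This metric has $D(M^*\|I)=O(d\log d)$. So the term $CL/B$ in Theorem 3 is optimal up to logarithmic factors when the codes dominate the memory. We now state the resulting trade-off in bits.

**Theorem 6.** *Let $d\ge2$, and let $C\ge d^2$ be even. Consider the streams with at most $C$ identities, length at most $C^3$, and features in $\mathbb R^d$ of norm at most $C^3$ with $O(\log C)$-bit coordinates, that are separated by $WW^T$ for some matrix $W$ with $\|W\|\le1$. Let $\mathcal E(s)$ be the least worst-case expected number of errors of a learner with $sC$ bits, for an integer $s$. There is a constant $c_\gamma$ such that:*

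*(a) If $c_\gamma\log^2C\le s\le(d-1)/4$, then*
$$
\frac{C(d-1)}{320\,s}\le\mathcal E(s)\le O\Big(\frac{Cd\log^3C}{s}\Big).
$$

*(b) If $s\ge c_\gamma d\log C$, then $(d-1)/2\le\mathcal E(s)\le O(d\log C)$.*

*Proof.* For the upper bounds, let $R=C^3$ and
$$
M^*=\frac{WW^T+\gamma I/(16R^2)}{1+\gamma/4}.
$$
We have $\|z_\pi\|^2\le4R^2$ and $(1+\gamma/2)(1+\gamma/4)\le1+\gamma$. So $M^*$ separates the stream with gap $\gamma/2$. Its eigenvalues lie in $[\gamma/(32R^2),1]$, and we may take $L=d\ln(32R^2/\gamma)=O(d\log C)$.

In case (a), apply Theorem 3(a) with $B=s/(c_\gamma\log^2C)$. The memory is $O((CB+d^2)\log^2C)$ bits, which is at most $sC$ for large $c_\gamma$. In case (b), run the exact variant on the original features. It uses $O((C+L)d\log C)=O(Cd\log C)$ bits and makes $O(L)$ errors.

For the lower bound in (a), apply Theorem 5 with $b=4s$ and $K=\lfloor(d-1)/(4s)\rfloor\ge(d-1)/(8s)$. Multiply the features by $2d$ and take $W=w/d$. The features are then integer vectors of norm at most $4d^2C\le C^3$, and $\|W\|\le1$.

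For the lower bound in (b), present $x_t=d\,e_t$ for $t\le d$, with independent uniform labels $\sigma_t=\pm1$. The projection $W=\sum_t\sigma_te_t/d$ separates this stream. Every round after the first is an error with probability at least $1/2$. ∎

**Theorem 7.** *Let $C$ be even and sufficiently large. Let $P,s$ be integers with $P\le C^{1/3}$ and $\log^3C\le s\le2^P/4$. Consider families of at most $2^P$ embeddings with $R\le C^3$, acting on images of $O(Ps)$ bits. Consider streams with at most $C$ identities and length at most $C^3$ that are separated by a member of the family. For the worst such family, the optimal worst-case expected number of errors with $sC$ bits is $\Theta(CP/\log s)$.*

*Proof.* Apply Theorem 4 with $B=s^{1/4}$. A code takes $O(s^{1/4}\log^2C)\le s/2$ bits. The further images take $O((P+\log C)Ps)\le sC/2$ bits. The number of errors is $O(CP/\log s)$, because $\log s\le P\le C$.

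Conversely, apply Theorem 5 with $b=4s$ and $K=\lfloor P/\log_2(4s)\rfloor\ge1$. The family has $b^K\le2^P$ members, and each image takes $Kb+O(\log C)=O(Ps)$ bits. The length of the stream and the values of the functionals on its images are at most $C^3$. ∎

### F. Discussion

*1) SOG vs. SoDA.* SoDA keeps $d$ numbers per identity. Theorem 6 shows that, in the worst case, order $d$ bits per identity are necessary to keep the number of errors below $C/40$. Shorter templates raise the error count in inverse proportion to their length. When the offline metric has small LogDet divergence, Theorem 3(b) shortens the templates with no error term in $C$.

*2) Linear Metrics vs. Arbitrary Embeddings.* Table I collects the bounds. A code of length about $B$ tolerates a potential increase of $B$ for linear metrics, but only $\log B$ for a general family. One construction proves both lower bounds, because each of its stages uses $b$ dimensions but only $\log_2b$ bits of model description.

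**Table I.** Optimal worst-case errors on separable streams, under the conditions of Theorems 6 and 7. The tilde hides powers of $\log C$.

| Offline model | Bits per identity | Expected errors |
|---|---|---|
| Linear projection | $c_\gamma\log^2C\le s\le(d-1)/4$ | $\tilde\Theta(Cd/s)$ |
| Linear projection | $s\ge c_\gamma d\log C$ | $\tilde\Theta(d)$ |
| One of $2^P$ embeddings | $\log^3C\le s\le2^P/4$ | $\Theta(CP/\log s)$ |

*3) Scope.* The upper bounds need a label after every round, known budgets, and a stream that does not react to the learner. On non-separable streams they compare with a pairwise loss, which can exceed the number of rank-1 errors of the offline model. The lower bound uses repeated changes of domain, and stationary streams may be easier. The logarithmic gaps in Theorem 6 remain open.

## V. Conclusion

We have determined, up to logarithmic factors, how the worst-case number of matching errors in one-pass re-id depends on the memory kept per identity, for large populations and labelled streams fixed in advance. For linearly separable streams, the product of bits per identity and errors per identity is about the feature dimension, until the templates are about as long as the features. For arbitrary finite families of embeddings, longer templates help only logarithmically in the worst case. One procedure attains both bounds by keeping its codes for as long as the model stays close to the one that wrote them.

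## References

[1] W.-H. Li, Z. Zhong, and W.-S. Zheng. One-pass person re-identification by sketch online discriminant analysis. arXiv:1711.03368, 2017.

[2] E. Liberty. Simple and deterministic matrix sketching. In *SIGKDD*, 2013.

[3] S. Pang, S. Ozawa, and N. Kasabov. Incremental linear discriminant analysis for classification of data streams. *TSMCB*, 2005.

[4] T.-K. Kim, B. Stenger, J. Kittler, and R. Cipolla. Incremental linear discriminant analysis using sufficient spanning sets and its applications. *IJCV*, 2011.

[5] A. Chowdhury, J. Yang, and P. Drineas. Randomized iterative algorithms for Fisher discriminant analysis. arXiv:1809.03045.

[6] B. Shi and J. M. Phillips. A deterministic streaming sketch for ridge regression. In *AISTATS*, 2021.

[7] Y. Shen, Y. Xiong, W. Xia, and S. Soatto. Towards backward-compatible representation learning. In *CVPR*, 2020.

[8] Y. Zhou et al. $BT^2$: Backward-compatible training with basis transformation. arXiv:2211.03989.

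[9] V. Ramanujan, P. K. A. Vasu, A. Farhadi, O. Tuzel, and H. Pouransari. Forward compatible training for large-scale embedding retrieval systems. In *CVPR*, 2022.

[10] Bi-C2R: Bidirectional continual compatible representation for re-indexing free lifelong person re-identification. arXiv:2512.25000.

[11] S. Shalev-Shwartz, Y. Singer, and A. Y. Ng. Online and batch learning of pseudo-metrics. In *ICML*, 2004.

[12] J. Davis, B. Kulis, P. Jain, S. Sra, and I. Dhillon. Information-theoretic metric learning. In *ICML*, 2007.

[13] P. Jain, B. Kulis, I. Dhillon, and K. Grauman. Online metric learning and fast similarity search. In *NIPS*, 2008.

[14] S. Shalev-Shwartz and Y. Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 2007.

[15] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[16] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Information Theory*, 2005.

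[17] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

[18] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[19] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[20] G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? In *STOC*, 2021.

[21] X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. In *FOCS*, 2022.

[22] G. Brown, M. Bun, and A. Smith. Strong memory lower bounds for learning natural models. In *COLT*, 2022.

[23] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[24] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

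## Appendix

**Concentration Inequalities.** The proofs use four standard facts [23], [24].

**(F1)** For $k\ge r$ and $u\ge0$, all singular values of a $k\times r$ standard Gaussian matrix are within $\sqrt r+u$ of $\sqrt k$, with probability at least $1-2e^{-u^2/2}$.

**(F2)** A centred Gaussian vector $g$ with $\mathbb E\|g\|^2\le\sigma^2$ satisfies $\Pr(\|g\|>\sigma(1+u))\le e^{-u^2/2}$ for $u\ge0$.

**(F3)** Let $\xi_1,\dots,\xi_m$ be independent and identically distributed, with mean at least $\mu\in(0,1]$, $|\xi_j|\le B$, and $\mathbb E\xi_j^2\le B$. Bernstein's inequality gives $\Pr(\sum_j\xi_j\le0)\le e^{-m\mu^2/(4B)}$.

**(F4)** If $X$ is binomial with mean at most $\Delta$, then $\Pr(X\ge u)\le2^{-u}$ for every $u\ge6\Delta$.
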